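# How Many Observations Is an Observable Factor Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We measure the benefit of observing the factors of a large panel by the sample size that replaces them. The setting is a Gaussian, serially independent model with N series, bounded loadings, and fixed numbers of observable and latent factors. We ask how many periods are needed to reproduce, in total variation, a sample of T periods in which the span of all the factors is revealed. Such a sample is a substitute in every decision problem with bounded loss.

Suppose first that the idiosyncratic covariance is block diagonal with known blocks of bounded size, and that the weakest latent factor has strength at least λ. If $(\log N)^{40}\le\lambda=o(\sqrt{N\wedge T})$ and $N\le T\lambda^{1/5}$, then $T(1+a/\lambda)$ periods suffice for every $a>1$, whereas the deficiency tends to one for every $a<1$. Suppose next that the factors are pervasive and the idiosyncratic covariance has at most d nonzero entries per row, in unknown positions. If $T\gg\log^2N$, no constant multiple of T suffices, even for $d=2$. When $\log N\ll d\le c_0N$, the required multiple is $d^2$, up to a factor $\log N$ in either direction.

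**Keywords:** Observable factors, Weak factor model, Comparison of experiments, Deficiency, Sparse covariance matrix.

## 1 Introduction

Factor-based covariance estimators either regress on observable factors (Fan et al., 2008, 2011) or extract latent ones, as POET does (Fan et al., 2013). Dai, Uematsu and Matsuda (2022) combine the two approaches. They remove the observable factors by least squares and fit weak latent factors to the residuals. With observable factors present, they report a smaller error bound for the precision matrix and a lower portfolio risk. Their findings raise a question that a comparison of upper bounds cannot settle: how much is gained when a factor moves from the latent part of the model to the observable part?

Existing theory suggests that the gain is small. The POET bound for the idiosyncratic covariance differs from its observable-factor counterpart only by a term that vanishes as N grows. The estimated loading of a given series has the normal limit of an infeasible regression, both for strong factors (Bai, 2003) and for weak ones (Bai and Ng, 2023; Choi and Yuan, 2024; Fan et al., 2024). However, each of these results concerns one estimator, judged in one norm or for one series at a time.

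We answer the question for all bounded losses at once, in units of data. One statistician sees T periods together with the factors. Another sees $T_*$ periods without the latent ones. We ask how large $T_*$ must be for the second to simulate the sample of the first. For Gaussian, serially independent data with bounded loadings, there are two very different answers.

* **Known idiosyncratic pattern.** With known blocks of bounded size, the latent factors are worth $(1+o(1))T/\lambda$ additional periods, where λ bounds the weakest strength from below (Theorem 4.1). This holds for $(\log N)^{40}\le\lambda=o(\sqrt{N\wedge T})$ and $N\le T\lambda^{1/5}$. When $N\asymp T$, it covers $\lambda=N^\alpha$ for every $\alpha\in(0,1/2)$. The other factors may have any strength, and the loadings may be sparse or dense.
* **Unknown idiosyncratic pattern.** In the sparse class used by POET, with d entries per row, the factors are worth a *multiplication* of the sample size, even when they are pervasive. For $T\gg\log^2N$ the multiplier is unbounded as soon as $d\ge2$. For $\log N\ll d\le c_0N$ it lies between $d^2/\log N$ and $d^2\log N$ (Theorem 4.3).

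Thus it is the unknown error pattern, rather than the weakness of the factors, that makes observable factors hard to replace.

Several ideas come from earlier work. Deficiency between experiments is due to Le Cam (1964), and measuring a loss by additional observations to Hodges and Lehmann (1970). Le Cam (1974) and Axelrod et al. (2022) compare two sample sizes within one model. The ratio $1+1/\lambda$ is what the fixed-dimensional variance formula of Anderson (1963) suggests. What is new here is that it governs all decision problems in high dimensions, with unknown error covariances. Cai et al. (2013) reduce sparse PCA to a regression by adding noise, at the level of convergence rates. Factor scores with added noise go back to Guttman (1955), and scores with predetermined weights are studied by Fan and Liao (2022). One of our lower bounds uses moment matching (Lepski et al., 1999), in a form related to the estimation of a null distribution (Cai and Jin, 2010).

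### 1.1 Notations and organization

The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$, and $\sigma_K$ is the Kth singular value. TV is the largest difference in the probability of an event. We put $L=\log N$ and round sample sizes to integers. Given a partition of the series into blocks, the subscript j selects the rows, the columns or the diagonal block belonging to block j. Limits are taken as $N,T\to\infty$, and "w.p.a.1" means with probability approaching one.

Section 2 defines the experiments, Section 3 describes the conversion, and Section 4 states the theorems. Section 5 concludes. Appendix A contains the proofs.

## 2 Model

Consider
$$y_t=Ax_t+Bf_t+e_t,\qquad f_t\sim N(0,I_K),\quad e_t\sim N(0,\Sigma),\tag{2.1}$$
where all the $f_t$ and $e_t$ are independent. The r observable factors $x_t$ form a fixed sequence whose first T terms have full rank, and A is unrestricted. The numbers r and K are fixed and known. In matrix form, $Y=XA'+FB'+E$. Write $\Sigma_u=BB'+\Sigma$, and let U be an orthonormal basis of the column span of B.

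### 2.1 Two experiments

The *latent experiment* $\mathcal L_T$ observes $(X,Y)$ over T periods. The *observed experiment* $\mathcal O_T$ also observes the column span of $(X,F)$. We reveal the span because unit factor variance and orthogonality to $x_t$ are normalizations, which an observed series need not satisfy. The span determines the fitted values and residuals of the regression on all the factors.

For a class Θ of pairs $(B,\Sigma)$, the deficiency is
$$\mathfrak d(T_*,T;\Theta)=\inf_{\mathcal K}\ \sup_{A,\ (B,\Sigma)\in\Theta}\mathrm{TV}(\mathcal K\mathcal L_{T_*},\mathcal O_T),$$
where $\mathcal K$ ranges over randomized maps that do not depend on the parameters. For any loss in $[0,1]$, every procedure in $\mathcal O_T$ can be matched in $\mathcal L_{T_*}$ up to an additional risk $\mathfrak d$, uniformly in the parameters.

Lemma A.1 reduces the problem to $r=0$, which we assume in the following description. Let Q be a uniformly random orthonormal basis of the span of F. Then $G=Q'F$ has the law $\mathsf G_T$ with density proportional to $|\det G|^{T-K}e^{-\|G\|_F^2/2}$. This law is invariant under left and right rotations, and $G'G$ is Wishart$(T,I_K)$.

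When Σ is block diagonal with known blocks, the statistics $Z=Q'Y$ and $R_j=Y_j'(I-QQ')Y_j$ are sufficient in $\mathcal O_T$. Their joint law, denoted by $\mathsf R_T$, is
$$Z=GB'+E_0,\qquad R_j\sim\text{Wishart}(T-K,\Sigma_j).\tag{2.2}$$
Here the K rows of $E_0$ are $N(0,\Sigma)$, and G, these rows and all the $R_j$ are independent. It is therefore enough to simulate $\mathsf R_T$.

## 3 Conversion Methodology

The following procedure converts latent data into an approximate draw from $\mathsf R_T$. It uses an $N\times K$ weight matrix W with $W'W=I$, a constant $\eta>0$, a calibration sample of $n_0$ periods, and a separate working sample of $n\ge T+K$ periods.

**Step 1.** In both samples, form the scores $s_t=W'y_t+\xi_t$, with independent $\xi_t\sim N(0,\eta I)$.

To describe their law, put
$$\Lambda=W'B,\quad\Phi=\Lambda\Lambda',\quad\Psi=W'\Sigma W+\eta I,\quad V=\Phi+\Psi.$$
Then $\mathrm{Var}(s_t)=V$ and $y_t\mid s_t\sim N(\beta s_t,\Gamma)$, where $\beta=(B\Lambda'+\Sigma W)V^{-1}$. Substituting $B\Lambda'=\beta\Phi+(\beta\Psi-\Sigma W)$ into $\Gamma=\Sigma_u-\beta V\beta'$ gives $\Gamma=\Sigma+\Delta(\beta,V,\Sigma)$, with
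$$\Delta=\beta\Psi\beta'-\beta W'\Sigma-\Sigma W\beta'+(\beta\Psi-\Sigma W)(V-\Psi)^{-1}(\beta\Psi-\Sigma W)'.\tag{3.1}$$

**Step 2.** In the calibration sample, regress $y_t$ on $s_t$ to obtain $\hat\beta$ and the residual covariances $\hat\Gamma_j$. Let $\hat V$ be the sample second moment of $s_t$. Starting from $\hat\Sigma=I$, repeat the update
$$\hat\Sigma_j\leftarrow\hat\Gamma_j-\Delta_j(\hat\beta,\hat V,\hat\Sigma)\quad\text{for all }j$$
$\lceil\log n_0\rceil$ times. Evaluate $\hat\Psi$ and $\hat\Delta_j$ at the final iterate.

**Step 3.** Let Y and S stack the observations and scores of the working sample. Let Q be a uniformly random orthonormal basis of the span of S, and let $Q_\perp$ complete it. Denote by $Y^{(0)}$ the first K rows of $Q_\perp'Y$, and by $Y^{(1)}$ the next $T-K$ rows. Set
$$\tilde G=Q'S\hat V^{-1/2},\quad H=(I-\hat V^{-1/2}\hat\Psi\hat V^{-1/2})^{-1/2},\quad J=\sqrt{T/n}\,\tilde GH\tilde G^{-1},$$
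$$\tilde Z=J\big(Q'Y-\tilde G\hat V^{-1/2}W'\hat\Sigma\big)+(I-JJ')^{1/2}Y^{(0)}.$$

**Step 4.** With $D_j=\hat\Sigma_j^{1/2}(\hat\Sigma_j+\hat\Delta_j)^{-1/2}$, set $\tilde R_j=D_jY_j^{(1)\prime}Y_j^{(1)}D_j'$.

If an expression is undefined, the output is arbitrary. In Step 3, the subtraction removes the correlation between a series and its own contribution to the score. The matrix H undoes the attenuation caused by the noise in the score, and spare residual rows restore the error variance. This last operation needs $\|J\|\le1$, which is where the additional periods are spent.

### 3.1 Choosing the weights

Weights are obtained from principal components of earlier periods. Discarding enough periods to learn efficient weights would cost more than $T/\lambda$, so we run the procedure twice. A very short sample gives crude weights, which convert a small part of the data. That part then supplies efficient weights for the remainder. Lemma A.6 merges the two outputs.

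## 4 Theoretical Properties

Fix $M\ge2$. Constants may depend on K, M, r, η and the block size m.

**Assumption 4.1** *$\|B\|_{\max}\le M$, and the eigenvalues of Σ lie in $[1/M,M]$.*

### 4.1 Case 1: The idiosyncratic pattern is known

**Assumption 4.2** *Σ is block diagonal for a known partition into blocks of size at most m, with m fixed, and $\lambda_{\min}(B'\Sigma^{-1}B)\ge\lambda$.*

Let $\Theta_1(\lambda)$ be the class defined by Assumptions 4.1 and 4.2. The case $m=1$ is the heteroskedastic strict factor model.

**Theorem 4.1** *Suppose that $(\log N)^{40}\le\lambda=o(\sqrt{N\wedge T})$ and $N\le T\lambda^{1/5}$. For a fixed $a\ge0$, let $T_*=T(1+a/\lambda)$.*

*(a) If $a>1$, then $\mathfrak d(T_*,T;\Theta_1(\lambda))\to0$.*

*(b) If $a<1$, then $\mathfrak d(T_*,T;\Theta_1(\lambda))\to1$.*

The map in (a) produces $(Z,R)$ in polynomial time. In (b), there is an estimation problem that the observer of the factors solves w.p.a.1 and that the other statistician fails w.p.a.1. Its loadings are approximately sparse: about λ of them equal one and many others are of order $T^{-1/2}$. We do not claim (b) for exactly sparse loadings.

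A cruder statement holds in a much wider range, which includes pervasive factors.

**Theorem 4.2** *Suppose that $\lambda/\log^2N\to\infty$, $T/\log N\to\infty$ and $N=O(T\lambda)$. Then $\mathfrak d((1+\epsilon)T,T;\Theta_1(\lambda))\to0$ for every fixed $\epsilon>0$.*

Both theorems describe the joint law of all N regressions. For example, let $m=1$. The F statistics computed from the converted data for the series with zero loadings are, up to $o(1)$ in total variation, independent exact F variables that are also independent of the other statistics. Any multiple testing procedure for observable factors therefore keeps its false discovery rate and its power, up to $o(1)$.

### 4.2 Case 2: The idiosyncratic pattern is unknown

**Assumption 4.3** *Each row of Σ has at most d nonzero entries, and $\lambda_{\min}(B'B)\ge N/(4K)$.*

Let $\Theta_2(d)$ be the class defined by Assumptions 4.1 and 4.3. The number d is the sparsity measure $m_N$ of Fan et al. (2013) and Dai et al. (2022) with $q=0$.

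**Theorem 4.3** *There are constants $c,c_0>0$ such that the following statements hold whenever $2\le d\le c_0N$ and $T/\log^2N\to\infty$.*

*(a) For every fixed $a\ge1$, $\liminf\mathfrak d(aT,T;\Theta_2(d))\ge c/a$.*

*(b) If $d/\log N\to\infty$ and $T_*=o(Td^2/\log N)$, then $\liminf\mathfrak d(T_*,T;\Theta_2(d))\ge1/2$.*

*(c) If $T_*/(Td^2\log N)\to\infty$, then $\mathfrak d(T_*,T;\Theta_2(d))\to0$.*

Suppose that the errors are correlated in pairs and the factors are pervasive. If the pairs are known, $(1+\epsilon)T$ periods replace the factors by Theorem 4.2. If they are unknown, no constant multiple of T does, by the proof of (a).

Both lower bounds come from the idiosyncratic variance of an equally weighted portfolio. With observable factors, it is a residual variance and can be estimated at the rate $T^{-1/2}$. Without them, many small error covariances can imitate a slight increase in factor exposure.

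## 5 Conclusion

In the ranges considered, observing the factors is worth about $T/\lambda$ periods when the error pattern is known. When the pattern must be learned, it is worth about $d^2$ times the whole sample. The second finding gives a decision-theoretic reason to use observable factors in sparse approximate factor models, even where the usual error bounds show no advantage.

Our results require Gaussian, serially independent data. We have not determined the exact constant when N exceeds $T\lambda^{1/5}$, and a factor $\log^2N$ separates parts (b) and (c) of Theorem 4.3.

## A Proofs of the Main Results and Lemmas

Upper bounds are proved along an arbitrary sequence of parameters in the class, which gives uniformity. We use standard Gaussian concentration, and the following inequality (Tu et al., 2016, Lemma 5.4) for matrices with K columns:
$$\min_{O\text{ orthogonal}}\|P_1-P_2O\|_F\le\frac{2\|P_1P_1'-P_2P_2'\|_F}{\sigma_K(P_2)}.\tag{A.1}$$

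For lower bounds we use priors with mass $1-o(1)$ on the class. If a rule succeeds with probability $p_1$ in $\mathcal O_T$, and no rule succeeds with probability above $p_2$ in $\mathcal L_{T_*}$, then $\mathfrak d\ge p_1-p_2-o(1)$.

**Lemma A.1** *Let $\mathfrak d_0$ be the deficiency for $r=0$. Then*
$$\mathfrak d_0(T_*,T-r)\le\mathfrak d(T_*,T)\le\mathfrak d_0(T_*-2r,T-r),$$
*where the second inequality is for $T_*\ge T+r$.*

*Proof:* Rotate the first T periods into r rows in the span of X and $T-r$ contrasts orthogonal to it. The r rows are independent of the contrasts of Y and F, and revealing the span of $(X,F)$ amounts to revealing the span of the factor contrasts. The later periods give at least $T_*-T-r$ further independent contrasts. Keeping the r rows and converting the contrasts proves the upper bound. Setting $A=0$ proves the lower bound. □

Bounded shifts of the sample sizes affect none of the theorems, since $T/\lambda\to\infty$ in Theorem 4.1. From now on, $r=0$.

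### A.1 Case 1: The idiosyncratic pattern is known

For $\kappa\ge1$, call W *κ-regular* if
$$W'W=I,\qquad\|(W'U)^{-1}\|^2\lesssim\kappa,\qquad\max_j\|W_j\|^2\lesssim1/\lambda.$$
Define the attenuation $\varrho=\|V^{-1/2}\Psi V^{-1/2}\|$.

**Lemma A.2** *Let $\hat Q$ contain the K leading left singular vectors of a sample Y of n periods, and put $W^0=Y'\hat Q$. Suppose that $\lambda\to\infty$, $n/L\to\infty$ and $N/(n\lambda^2)\to0$. The following statements hold w.p.a.1.*

*(a) An orthonormal basis of the span of $W^0$ is κ-regular with $\kappa=1+N/(n\lambda)$.*

*(b) Suppose also that $N/(n\lambda)\to0$, and that $\hat\Sigma$ is block diagonal with $\|\hat\Sigma-\Sigma\|=o_P(1)$. Then an orthonormal basis of the span of $\hat\Sigma^{-1}W^0$ is 1-regular, with $\varrho\le(1+M\eta+o(1))/\lambda$.*

*Proof:* Put $u=YU=FB'U+EU$. Then $YY'=uu'+E(I-UU')E'$. W.p.a.1, the last term is within $C(\sqrt{Nn}+n)$ of a multiple of the identity, while $\|EU\|\lesssim\sqrt n$ and $\sigma_K(FB'U)\gtrsim\sqrt{n\lambda}$. By the Davis–Kahan theorem, the angle between the spans of $\hat Q$ and F tends to zero. Hence $\sigma_K(F'\hat Q)\gtrsim\sqrt n$.

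The matrix $W^0$ has the same span as $U+\mathcal E$, where $\mathcal E=E'\hat Q(F'\hat Q)^{-1}(U'B)^{-1}$. Since $\|E\|\lesssim\sqrt N+\sqrt n$ and $\max_j\|E_j\|\lesssim\sqrt n$,
$$\|\mathcal E\|^2\lesssim\frac{N+n}{n\lambda},\qquad\|U'\mathcal E\|^2+\max_j\|\mathcal E_j\|^2\lesssim\frac1\lambda.$$
Bounded loadings give $\max_j\|U_j\|^2\lesssim1/\lambda$. The singular values of $U+\mathcal E$ lie between $1/2$ and $C\sqrt\kappa$, so orthonormalizing proves (a).

In (b) we have $\|\mathcal E\|\to0$. Regularity follows in the same way, and the angle between the spans of $\Sigma^{1/2}W$ and $\Sigma^{-1/2}B$ tends to zero. Therefore
$$\Lambda'(W'\Sigma W)^{-1}\Lambda\succeq(1-o(1))B'\Sigma^{-1}B.$$
The bound on ϱ follows from $\Psi\preceq(1+M\eta)W'\Sigma W$ and $V\succeq\Phi$. □

The next lemma rests on a block version of the expansion of Kibble (1941).

**Lemma A.3** *Let Y have n independent $N(0,\Gamma)$ rows. Let $\rho_j\le1/2$ be the largest canonical correlation between block j and all the other series. The Kullback–Leibler divergence of the joint law of $(Y_j'Y_j)_j$ from the product of its marginals is at most $C\sum_j\rho_j^4$, for every n.*

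*Proof:* By the chain rule, the divergence is at most the sum over j of the mutual information between $Y_j'Y_j$ and the other series. Standardize block j, and let $\Xi$ stack its canonical variates in the other series.

One plus the chi-squared information between $Y_j'Y_j$ and $\Xi$ is the squared Hilbert–Schmidt norm of $\varphi\mapsto E[\varphi(Y_j)\mid\Xi]$, restricted to functions invariant under the orthogonal group of $\mathbb R^n$. By Mehler's formula, this operator has norm at most $\rho_j^k$ on Hermite polynomials of degree k.

Invariant polynomials are polynomials in at most $p=m(m+1)/2$ inner products. Hence there are no invariant Hermite polynomials of odd degree, and those of degree $2i$ form a space of dimension at most $\binom{i+p-1}{i}$. The squared Hilbert–Schmidt norm is therefore at most $(1-\rho_j^4)^{-p}$. Its logarithm bounds the mutual information. □

**Lemma A.4** *(a) If $G\sim\mathsf G_T$, then $\mathrm{TV}(G+D,G)\lesssim\|D\|_F$ for nonrandom D, uniformly in large T.*

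*(b) Suppose that $G\sim\mathsf G_n$, $n/T\to1$, and $\mathcal M$ is nonrandom with $\sqrt T\|\mathcal M\mathcal M'-I\|\to0$. Then $\mathrm{TV}(\sqrt{T/n}\,G\mathcal M,\mathsf G_T)\to0$.*

*Proof:* The location score of $\mathsf G_T$ is $(T-K)(G')^{-1}-G$. Its expected squared Frobenius norm is $K\{K+(T-K)/(T-K-1)\}$, which is bounded. This proves (a).

In (b), both laws are left invariant, so it suffices to compare their Gram matrices. By right invariance we may take $\mathcal M=I+o(T^{-1/2})$. After centering at $TI$ and dividing by $\sqrt T$, both Gram matrices converge in total variation to the same Gaussian law, by Scheffé's lemma applied to the Wishart density. □

**Proposition A.5** *Let W be nonrandom and κ-regular. Put $h=\kappa/\lambda$ and $\delta=\sqrt{L/n_0}$. Suppose that $T\to\infty$, $n/T\to1$, $n\ge T+K$, and $n/T-1\ge(1+\epsilon)\varrho$ for a fixed $\epsilon>0$. Suppose also that*
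$$\delta+\kappa h+T\kappa h\delta^2+TNh^2\delta^4\to0.\tag{A.2}$$
*Then, w.p.a.1 over the calibration step, $\|\hat\Sigma-\Sigma\|\lesssim\delta$, and the conditional law of $(\tilde Z,\tilde R)$ is within $o(1)$ of $\mathsf R_T$ in total variation.*

*Proof:* **Population bounds.** Regularity gives $\|V^{-1}\|\le\|\Phi^{-1}\|\lesssim h$, and the eigenvalues of Ψ are of order one. The matrix $\bar B=B\Lambda^{-1}=U(W'U)^{-1}$ satisfies $\|\bar B\|^2\lesssim\kappa$. Moreover,
$$\Gamma^{-1}=\Sigma_u^{-1}+WW'/\eta,\qquad\Gamma\preceq\mathrm{Var}(y_t-\bar Bs_t).\tag{A.3}$$
Since $y_t-\bar Bs_t=e_t-\bar B(W'e_t+\xi_t)$, we obtain $cI\preceq\Gamma\preceq C\kappa I$.

Put $\ell_j=\|\beta_j\|+\|W_j\|$. The bound $\beta_jV\beta_j'\preceq(\Sigma_u)_j$ and the identity $\beta=(\bar B\Phi+\Sigma W)V^{-1}$ give, respectively,
$$\max_j\ell_j^2\lesssim h,\qquad\sum_j\ell_j^2\lesssim\kappa.\tag{A.4}$$
By (3.1), $\|\Delta_j\|\lesssim\ell_j^2$.

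**Calibration.** Gaussian regression theory and a union bound give, w.p.a.1,
$$\|V^{-1/2}\hat VV^{-1/2}-I\|\lesssim\delta,\quad\max_j\|\hat\Gamma_j-\Gamma_j\|\lesssim\delta,\quad\max_j\|\hat\beta_j-\beta_j\|\lesssim\sqrt h\,\delta.$$
We condition on a calibration outcome satisfying these bounds.

Suppose that the current iterate has error $e=\|\hat\Sigma-\Sigma\|=O(1)$. Then $\|\hat\Psi-\Psi\|\le e$ and $\|(\hat V-\hat\Psi)^{-1}-\Phi^{-1}\|\lesssim h(\delta+e)$. The block $\Delta_j$ is a quadratic form in $(\beta_j,\Sigma_jW_j)$ with bounded coefficients. Hence
$$\|\hat\Delta_j-\Delta_j\|\lesssim(\ell_j+\sqrt h\delta)\sqrt h\delta+(\ell_j+\sqrt h\delta)^2(\delta+e).$$
The next iterate has error at most $C\delta+Che$. As $h\to0$, the final iterate has $e\lesssim\delta$. At that iterate,
$$\|\hat\Delta_j-\Delta_j\|+\delta\|\hat\Delta_j\|\lesssim\ell_j\sqrt h\,\delta+h\delta^2.\tag{A.5}$$

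**The statistic $\tilde Z$.** Put
$$\check V=\hat V^{-1/2}V\hat V^{-1/2}=I+O(\delta),\qquad\check\Psi=\hat V^{-1/2}\Psi\hat V^{-1/2}.$$
Then $\tilde G=G\check V^{1/2}$ with $G\sim\mathsf G_n$. Given the scores and Q,
$$Q'Y=\tilde G\check V^{-1}\hat V^{-1/2}(\Lambda B'+W'\Sigma)+E^{(Q)}.$$
The rows of $E^{(Q)}$, $Y^{(0)}$ and $Y^{(1)}$ are independent $N(0,\Gamma)$ vectors.

We have $\|H-I\|\le(1+o(1))\varrho/2$, and the condition number of $\tilde G$ tends to one in probability. Therefore $\|J\|^2\le(T/n)\{1+(1+o_P(1))\varrho\}\le1$ w.p.a.1. After a modification on the complementary event,
$$\tilde Z=\sqrt{T/n}\,G\mathcal MB'+\mathcal B+E^\circ,\qquad\mathcal M=\check V^{1/2}H\check V^{-1}\hat V^{-1/2}\Lambda.$$
Here $E^\circ$ has independent $N(0,\Gamma)$ rows and is independent of $(G,Y^{(1)})$. The remaining term is
$$\mathcal B=\sqrt{T/n}\,\tilde GH\big(\check V^{-1}\hat V^{-1/2}W'\Sigma-\hat V^{-1/2}W'\hat\Sigma\big).$$
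It is a function of G with norm $O_P(\sqrt{Th}\,\delta)=o_P(1)$. Since $\Gamma\succeq cI$, deleting it costs $o(1)$ in total variation.

Next, $H_1=\check V^{1/2}H\check V^{-1/2}$ equals $H+O(h\delta)$, because $\|H-I\|\lesssim h$. Also $\hat V^{-1/2}\hat\Psi\hat V^{-1/2}=\check\Psi+O(h\delta)$. Consequently,
$$\mathcal M\mathcal M'=H_1\big(I-\check V^{-1/2}\check\Psi\check V^{-1/2}\big)H_1'=I+O(h\delta).$$
By Lemma A.4(b), we may replace $\sqrt{T/n}\,G\mathcal M$ by $G_T\sim\mathsf G_T$.

It remains to replace Γ by Σ. Multiply the series by $\Sigma^{-1/2}$ and redefine B and U accordingly, so that $\Sigma=I$ in this paragraph. Let ζ be an independent standard Gaussian $K\times K$ matrix. Then
$$G_TB'+E^\circ=(G_T+D)B'+E^\circ(I-UU')+\zeta U',\qquad D=(E^\circ U-\zeta)(B'U)^{-1}.$$
We have $\|D\|_F=O_P(\sqrt{\kappa/\lambda})$, and $(E^\circ,\zeta)$ is independent of $G_T$. By Lemma A.4(a), D can be deleted at cost $o(1)$. On the orthogonal complement of U, the covariance Γ differs from the identity by a matrix of rank at most K and norm $O(\|V^{-1}\|)=O(h)$. So $E^\circ(I-UU')+\zeta U'$ is within $o(1)$ of a standard Gaussian matrix. This gives the law of Z in (2.2).

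**The statistics $\tilde R_j$.** They are functions of $Y^{(1)}$, and so are independent of $(G,E^\circ)$. By (A.3), the covariance of block j of a residual row, given the other blocks, is at least $(\Sigma_j^{-1}+W_jW_j'/\eta)^{-1}$. Its marginal covariance is $\Sigma_j+\Delta_j$. Hence $\rho_j^2\lesssim\ell_j^2$. Lemma A.3 and (A.4) show that the $\tilde R_j$ are within $O(\sqrt{\kappa h})$ of being independent.

Each $\tilde R_j$ is Wishart with $T-K$ degrees of freedom and scale $D_j\Gamma_jD_j'$. We have
$$D_j\Gamma_jD_j'-\Sigma_j=D_j(\Sigma_j-\hat\Sigma_j+\Delta_j-\hat\Delta_j)D_j'+\hat\Sigma_j-\Sigma_j,$$
and $\|D_j-I\|\lesssim\|\hat\Delta_j\|$. The norm of this difference is therefore bounded by a constant times the right side of (A.5). The Kullback–Leibler divergences from the laws in (2.2) sum to at most
$$CT\sum_j(\ell_j^2h\delta^2+h^2\delta^4)\lesssim T\kappa h\delta^2+TNh^2\delta^4\to0.\qquad\square$$

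**Lemma A.6** *Suppose that $T=T_1+T_2$ with $T_1,T_2\to\infty$, that $\lambda\ge1$, and that $N=O(T\lambda)$. Independent draws from $\mathsf R_{T_1}$ and $\mathsf R_{T_2}$ can be converted into a draw within $o(1)$ of $\mathsf R_T$.*

*Proof:* Stack the two Z matrices as $\mathbf Z=\mathbf GB'+\mathbf E$, which has 2K rows. Then $\mathbf G'\mathbf G$ is Wishart$(T,I_K)$. Put $G_0=\mathbf GB'U$, so that $\sigma_K(G_0)\gtrsim\sqrt{T\lambda}$ w.p.a.1.

We have $\mathbf Z\mathbf Z'=uu'+tI+O_P(\sqrt N)$ for a scalar t, where $u=\mathbf ZU=G_0+O_P(1)$. Subtract from $\mathbf Z\mathbf Z'$ its smallest eigenvalue times I, and write the best rank-K approximation of the result as $\hat G\hat G'$. Weyl's inequality gives $\|\hat G\hat G'-uu'\|=O_P(\sqrt N)$. By (A.1), $\hat GO=G_0+O_P(1)$ for an orthogonal matrix O.

Let $\tau=(\log T)^{1/4}$, and let Ξ be an independent standard Gaussian $2K\times K$ matrix. Take a uniformly random orthonormal basis q of the span of $\hat G+\tau\Xi$. Output $q'\mathbf Z$, together with the sums of the two given Wishart matrices and $\mathbf Z_j'(I-qq')\mathbf Z_j$.

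The matrix $\Xi O$ is again standard Gaussian and independent of the data. Since $\tau\to\infty$, the joint law of the data and q changes by $o(1)$ if q is computed from $G_0+\tau\Xi$ instead. After this change, q is independent of the errors and $\|(I-qq')G_0\|_F=O_P(\tau)$. We now condition on $\mathbf G$ and Ξ.

The square roots of $G_0'qq'G_0$ and $G_0'G_0$ differ by $O_P(\tau^2/\sqrt{T\lambda})$. Because the basis q is uniform, replacing the first by the second shows that $q'\mathbf Z$ is within $o(1)$ of the law of Z in (2.2).

Independently of $q'\mathbf Z$, the Wishart outputs are distributed as the block Gram matrices of a Gaussian matrix with $T-K$ rows. After whitening, its mean μ satisfies $\|\mu\|_F=O_P(\tau)$. These Gram matrices keep their law when μ is multiplied by a uniform orthogonal matrix $O_1$. The chi-squared divergence of the resulting mixture from the centered law is
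$$E\exp\{\mathrm{tr}(\mu'O_1\mu)\}-1\le e^{\|\mu\|_F^2}\|\mu\|_F^4/(T-K)=o_P(1).$$
The inequality holds because the trace has mean zero, variance at most $\|\mu\|_F^4/(T-K)$, and modulus at most $\|\mu\|_F^2$. □

*Proof:* [Theorem 4.1(a)] Fix $a'\in(1,a)$ and choose η with $1+M\eta<a'$. Put
$$\gamma=1\vee(N/T)\le\lambda^{1/5},\qquad n_0=\frac{T}{\lambda L},\qquad T_1=\frac{T}{\gamma^3L^7},\qquad T_2=T-T_1.$$
The assumptions give $\lambda^{1/5}\ge L^8$ and, for large N, $T\ge\lambda^2$.

**First stage.** Use $n_0$ periods to obtain weights by Lemma A.2(a). They are κ-regular with $\kappa=\gamma L$. Use another $n_0$ periods for calibration. Then
$$\delta^2\asymp\lambda L^2/T\to0,\quad\kappa h=\gamma^2L^2/\lambda\to0,\quad T_1\kappa h\delta^2\lesssim L^{-3},\quad T_1Nh^2\delta^4\lesssim L^{-1}.$$
Since $\varrho\lesssim h$, Proposition A.5 converts a working sample of $n_1=T_1+\lceil ChT_1\rceil+K$ periods into $\mathsf R_{T_1}$, up to $o(1)$. It also gives a consistent $\hat\Sigma$. This stage uses $T_1+o(T/\lambda)$ periods.

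**Second stage.** Split the first working sample into halves. We have $N/(T_1\lambda)\lesssim\gamma^4L^7/\lambda\le1/L$. Lemma A.2(b), applied to the first half and $\hat\Sigma$, gives 1-regular weights with $\varrho\le(1+M\eta+o(1))/\lambda$. Use the second half for calibration. Now $h=1/\lambda$ and $\delta^2\asymp\gamma^3L^8/T$, so
$$Th\delta^2\lesssim L^8\lambda^{-2/5}\to0,\qquad TNh^2\delta^4\lesssim L^{16}\lambda^{-3/5}\to0.$$
Proposition A.5 converts $T_2(1+a'/\lambda)+K$ fresh periods into $\mathsf R_{T_2}$, up to $o(1)$.

The last statement holds conditionally on the entire first stage, outside an event of vanishing probability. The two outputs are therefore jointly within $o(1)$ of independent draws, and Lemma A.6 merges them. The total number of periods is $T+(a'+o(1))T/\lambda$, which is eventually at most $T_*$. □

*Proof:* [Theorem 4.2] Use $\epsilon T/4$ periods for Lemma A.2(a), and as many for calibration. The weights are 1-regular and $\delta^2\asymp L/T$. The last two terms in (A.2) are $O(L/\lambda)$ and $O(L^2/\lambda)$. Apply Proposition A.5 with $n=T+\lceil T\lambda^{-1/2}\rceil+K$. □

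*Proof:* [Theorem 4.1(b)] Let $\Sigma=I$. Give each factor its own group of $\ell=\lceil\lambda\rceil$ series with loading one. Let a further $n=\lfloor(N\wedge T)/2\rfloor$ series, with data $Y_p$, load on the first factor only. Their loadings are $\mu/\sqrt T$, with prior $\mu\sim N(0,I_n)$. All other loadings are zero. This prior has mass $1-o(1)$ on $\Theta_1(\lambda)$. An estimate $\hat\mu$ *succeeds* if
$$\|\hat\mu-\mu\|^2\le\frac n2+\frac{(1-a)n}{8\lambda}.$$
Note that $\sqrt n=o(n/\lambda)$.

Let v be the first column of F divided by $\sqrt T$, whatever the number of periods. Given $(Y,F)$,
$$\mu=z+s\zeta,\qquad s^2=(1+\|v\|^2)^{-1},\quad z=s^2Y_p'v,\quad\zeta\sim N(0,I_n).\tag{A.6}$$

**The observed experiment.** Average the first group of series, project the average on the span of F, and divide by $\sqrt T$. The result $\hat v$ satisfies $\|\hat v-v\|=O_P((T\lambda)^{-1/2})$ and is independent of $Y_p$ given F. Put $\hat\mu=Y_p'\hat v/(1+\|\hat v\|^2)$.

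The map $v\mapsto v/(1+\|v\|^2)$ is 1-Lipschitz, and given F the columns of $Y_p$ are $N(0,I+vv')$. Hence $\|\hat\mu-z\|^2=O_P(n/(T\lambda))=o_P(1)$. Since $s^2=1/2+O_P(T^{-1/2})$, we obtain $\|\hat\mu-\mu\|^2=n/2+O_P(\sqrt n)$. This estimate succeeds w.p.a.1.

**The latent experiment.** With $T_*$ periods, $s^2=1/2-(a+o_P(1))/(4\lambda)$. Given $(Y,\mu)$, the vector v is Gaussian with covariance $\sigma^2I/T$, where
$$\sigma^2=(1+\ell+\|\mu\|^2/T)^{-1}=(1+o_P(1))/\lambda.$$
Its squared norm differs from its conditional mean by $O_P((T\lambda)^{-1/2})$. Thus $z=\bar s^2Y_p'v+o_P(1)$ in Euclidean norm, where $\bar s^2=1/2+o_P(1)$ is a function of $(Y,\mu)$.

The vector $\bar s^2Y_p'v$ is conditionally Gaussian. Its covariance $\bar s^4\sigma^2Y_p'Y_p/T$ has trace $(1+o_P(1))n/(4\lambda)$ and norm $O_P(1/\lambda)$. Anderson's inequality and Chebyshev's inequality show that every randomized estimate based on Y satisfies
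$$\|\hat\mu-z\|^2\ge(1-o_P(1))\frac{n}{4\lambda}.$$
In (A.6), ζ is independent of $(\hat\mu,z,s)$. Therefore
$$\|\hat\mu-\mu\|^2=ns^2+O_P(\sqrt n)+\|\hat\mu-z\|^2+O_P(\|\hat\mu-z\|)\ge\frac n2+\frac{(1-a-o_P(1))n}{4\lambda}.$$
Every such estimate fails w.p.a.1. □

### A.2 Case 2: The idiosyncratic pattern is unknown

For the two lower bounds, give each factor its own group of n series, where n is even and $N/(2K)\le n\le N/K$. Loadings are one within a factor's group and zero elsewhere, and $\Sigma=I$, except as specified for the first group. Only that group is informative about the hypotheses below, and all matrices refer to it.

In $\mathcal O_T$, the residual sum of squares of the portfolio $\mathbf 1'y_t/\sqrt n$ is distributed as
$$w\chi^2_{T-K},\qquad w=\mathbf 1'\Sigma\mathbf 1/n.\tag{A.7}$$
For two equally likely priors, the best success probability is $(1+\mathrm{TV})/2$. So the deficiency is at least half the difference between the TV distances in the two experiments, up to $o(1)$.

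*Proof:* [Theorem 4.3(a)] Let $T_*=aT$ and $\varepsilon^2=x/T_*$, for a small constant $x>0$. The first prior is the point mass at $\Sigma=I$ with unit loadings. Under the second, $\Sigma=I+\varepsilon P$, where P is the adjacency matrix of a uniformly random perfect matching, and the loadings equal $\sqrt{1-\varepsilon/n}$.

In (A.7), w equals 1 or $1+\varepsilon$. By the central limit theorem, the distance in $\mathcal O_T$ is at least $c\sqrt{x/a}-o(1)$.

The two covariance matrices of $y_t$ differ by $\varepsilon P_\perp$, where $P_\perp=P-\mathbf 1\mathbf 1'/n$. This matrix acts only on the orthogonal complement of $\mathbf 1$, where the first covariance is the identity. For an independent copy $\tilde P$, the chi-squared divergence in $\mathcal L_{T_*}$ therefore satisfies
$$1+\chi^2=E\det(I-\varepsilon^2P_\perp\tilde P_\perp)^{-T_*/2}=(1-\varepsilon^2)^{T_*/2}\,E\prod_i(1-\varepsilon^{2k_i})^{-T_*}.$$
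Here $2k_1,2k_2,\dots$ are the sizes of the components of the union of the two matchings.

Let $C_1$ count the components with $k_i=1$, and let $C_*$ count all components. Put $y=-T_*\log(1-\varepsilon^2)\to x$ and $y_2=-T_*\log(1-\varepsilon^4)=O(1/T_*)$. The Cauchy–Schwarz inequality gives
$$1+\chi^2\le e^{-y/2}\big(Ee^{2yC_1}\big)^{1/2}\big(Ee^{2y_2C_*}\big)^{1/2}.$$
Revealing $\tilde P$ one edge at a time shows that $C_*$ is a sum of independent Bernoulli variables with means $1/(2i-1)$, $i\le n/2$. The last factor is thus $\exp\{O(L/T_*)\}\to1$. Moreover, $EC_1\to1/2$, and
$$E\binom{C_1}{k}=\binom{n/2}{k}\Big/\prod_{i=1}^k(n-2i+1)\le\frac1{k!}.$$
Hence $Ee^{2yC_1}\le1+x+Cx^2+o(1)$, and $\chi^2\le Cx^2+o(1)$.

It follows that $2\mathfrak d\ge c\sqrt{x/a}-Cx-o(1)$. Take x to be a sufficiently small constant divided by a. □

*Proof:* [Theorem 4.3(b)] Let $k=\lceil2L\rceil$. Increasing $T_*$ cannot increase the deficiency, and $d^2k=o(Td^2/L)$. We may therefore assume that $T_*\ge d^2k$. Put
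$$R=\sqrt{k/T_*},\qquad b=e^{-10}R,\qquad p=d/(8n),\qquad\theta=pb/k.$$

**Two laws with equal moments.** Bernstein's inequality for polynomials φ of degree at most k gives
$$|\varphi(\theta)-\varphi(0)|\le(2k\theta/b)\sup_{[-b,b]}|\varphi|=2p\sup_{[-b,b]}|\varphi|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu_+-\nu_-$ on $[-b,b]$, with total variation at most $2p$, that represents $\varphi\mapsto\varphi(\theta)-\varphi(0)$. Taking $\varphi=1$ shows that $\nu_+$ and $\nu_-$ have equal masses, each at most p. With $\delta_t$ denoting a point mass, the probability measures
$$\pi_0\propto\delta_0+\nu_+,\qquad\pi_1\propto\delta_\theta+\nu_-$$
have equal moments up to order k. Call a draw *exceptional* if it comes from $\nu_\pm$.

**The priors.** Under hypothesis $i\in\{0,1\}$, let Ω be symmetric with zero diagonal and independent entries from $\pi_i$ above the diagonal. Take loadings $\sqrt{1+i\theta}$ and
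$$\Sigma=I+\Omega-i\theta\mathbf 1\mathbf 1'.$$
In both cases, $\mathrm{Var}(y_t)=\mathbf 1\mathbf 1'+I+\Omega$. The off-diagonal entries of Σ vanish except at exceptional draws.

With probability at least $1-Ne^{-cd}$, every row has at most $d-2$ exceptional entries. The absolute row sums of Ω are then at most $db+n\theta\le1/4$, and the parameters belong to $\Theta_2(d)$. If an absolute row sum exceeds $1/2$, define the law of the data to be the law at $\Omega=0$.

**The observed experiment.** In (A.7),
$$w=1+(n-1)\int t\,d\pi_0(t)-in\theta+O_P(\sqrt p\,b+\theta).$$
The gap between the hypotheses is $n\theta=db/(8k)$. It dominates the remainder because $d/k\to\infty$. It also dominates $T^{-1/2}$, because $\sqrt Tn\theta\asymp d\sqrt{T/(T_*k)}\to\infty$. So the distance in $\mathcal O_T$ tends to one.

**The latent experiment.** Change the law of the entries of Ω from $\pi_0$ to $\pi_1$, one entry at a time. At each change, the other entries satisfy the row bound above except with probability $Ne^{-cd}$. Condition on them.

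Let $p_z$ be the density of the $T_*$ observations when the entry being changed equals z. It extends analytically to complex $|z|\le R$, where $R\le1/4$. After whitening at $z=0$, the perturbation has at most two nonzero eigenvalues $z\mu_1$ and $z\mu_2$, with $|\mu_l|\le2$. Direct integration gives
$$\int|p_z|=\prod_{l=1}^2\left(\frac{|1+z\mu_l|}{\mathrm{Re}(1+z\mu_l)}\right)^{T_*/2}\le e^{8T_*R^2}=e^{8k}.$$
By Cauchy's formula, the Taylor coefficient of order l has $L^1$ norm at most $e^{8k}R^{-l}$. The terms of order at most k cancel between the two mixtures. Each change therefore costs at most
$$2e^{8k}\sum_{l>k}e^{-10l}+Ne^{-cd}\le N^{-4}+Ne^{-cd}.$$
There are fewer than $N^2$ changes, and $d/L\to\infty$. So the distance in $\mathcal L_{T_*}$ tends to zero. □

*Proof:* [Theorem 4.3(c)] Use $T_*-T$ periods to compute the sample second moment matrix. Choose $(\tilde B,\tilde\Sigma)\in\Theta_2(d)$ so that $\tilde B\tilde B'+\tilde\Sigma$ is closest to it in the maximum norm. With $\delta=\sqrt{L/(T_*-T)}$ and $D=\tilde\Sigma-\Sigma$, we have w.p.a.1
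$$\|\tilde B\tilde B'-BB'+D\|_{\max}\lesssim\delta.$$

Let Π and $\tilde\Pi$ be the projections on the spans of B and $\tilde B$. Their entries are $O(1/N)$, and $(I-\Pi)(\tilde B\tilde B'-BB')(I-\tilde\Pi)=0$. Hence $\|(I-\Pi)D(I-\tilde\Pi)\|_{\max}\lesssim\delta$. Each row of D has at most 2d nonzero entries, so expanding the product yields
$$\|D\|_{\max}\le C\delta+C(d/N)\|D\|_{\max}.$$
For small $c_0$, this gives $\|D\|_{\max}\lesssim\delta$ and $\|D\|\lesssim d\delta$. It follows that $\|\tilde B\tilde B'-BB'\|_F\lesssim N\delta$. By (A.1), $\|\tilde B-B\|\lesssim\sqrt N\delta$ after a rotation of B, which changes neither experiment.

Define
$$\Phi_*=B'\Sigma^{-1}B,\qquad W_*=\Sigma^{-1}B\Phi_*^{-1/2},\qquad V_*=I+\Phi_*^{-1},$$
and define $\tilde W$ and $\tilde V$ in the same way from $(\tilde B,\tilde\Sigma)$. Then $\|\tilde W-W_*\|+\|\tilde V-V_*\|\lesssim d\delta$.

For each of the remaining T periods, draw $\tilde f_t\sim N(\tilde W'y_t,\tilde V)$. Output these observations together with the span of $\tilde F$. With the true parameters the output would be exact, since
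$$\Phi_*^{-1/2}(I+\Phi_*)f_t\mid y_t\sim N(W_*'y_t,V_*).$$

Put $H=(\tilde W'B)(W_*'B)^{-1}=I+O(d\delta)$. Replacing $\tilde f_t$ by $H^{-1}\tilde f_t$ leaves the span unchanged. The matrix $H^{-1}\tilde W'-W_*'$ annihilates B and has norm $O(d\delta)$, so the error in the conditional mean involves only $e_t$. The error in the conditional covariance is also $O(d\delta)$. The Kullback–Leibler divergence from the exact law is therefore $O(d^2\delta^2)$ per period. Pinsker's inequality gives
$$\mathfrak d(T_*,T;\Theta_2(d))\lesssim d\sqrt{TL/(T_*-T)}+o(1)\to0.\qquad\square$$
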